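# Fan-out and the Landauer loss of circuits with correlated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit whose gates run one at a time and erase their inputs can generate more heat than the Landauer bound requires, however well its gates are built. The excess is its Landauer loss. Fan-out is known to be able to make this loss arbitrarily large. We ask how far fan-out can lower it. We consider deterministic gates with at most two inputs, one-bit wires, and circuits that are correct on every input. When all inputs are copies of one fair bit, we find the minimal loss of every nonconstant Boolean function exactly. Without XOR gates, the minimal heat is given by Markov's formula for the number of negations in a circuit. When each copy is flipped independently with probability $\epsilon\in[1/n,1/2]$, the minimal heat for $n$-bit parity is $\Theta(n\epsilon\ln^2(1/\epsilon))\,k_BT$, compared with $\Theta(n)\,k_BT$ without fan-out. Finally, we prove an unconditional trade-off between size and heat. For inputs made of independent, perfectly correlated blocks, there are polynomial-time maps whose minimal loss is zero, but for which every polynomial-size circuit has loss $\Omega(n^{0.99})$.

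## I. Introduction

The Landauer bound says that a computation must release heat of at least $k_BT$ times the drop in entropy from its input to its output [1, 2]. A circuit usually releases more. Each gate is coupled only to its own inputs, so it cannot exploit their correlations with the rest of the circuit. Wolpert and Kolchinsky [3] called the resulting excess the *circuit Landauer loss*. They posed the problem of choosing the wiring diagram that minimizes it, for a given function and input distribution.

Their example is the parity of three correlated spins, for which they compare the three trees of XOR gates. They also show that the loss of a circuit in which every signal is used once is at most the multi-information of the input. Once a signal may be sent to several gates, the loss can be made arbitrarily large.

This makes fan-out look like a pure liability. Every copy of a signal creates a correlation, and every copy must later be erased. Parity can be computed with no copies at all, so there seems to be no reason to make any. We ask whether that is right. *Can fan-out lower the Landauer loss, and what is the minimum over all wiring diagrams?*

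For strongly correlated inputs, fan-out lowers the loss by an unbounded factor. An XOR gate that receives two copies of a fair bit erases that bit. An AND or OR gate that receives the same two copies passes the bit on and erases nothing. It therefore pays to use many AND and OR gates in order to avoid a few XOR gates. We determine how far this can be taken.

### A. Contributions

All of our theorems concern deterministic gates and one-bit wires. Unless stated otherwise, gates have at most two inputs and circuits are correct on every input.

**1)** For inputs that are all equal to one fair bit, we solve the wiring problem for every nonconstant Boolean function $f$. Without XOR gates, the minimal heat is $\lfloor\log_2 a(f)\rfloor\,k_BT\ln2$, where $a(f)$ is the alternation number of $f$. With XOR gates, the minimal loss is $0$ if $a(f)\le2$ and $\ln 2$ otherwise.

**2)** For inputs that are independently flipped copies of a fair bit, we find the minimal heat of parity up to a universal constant factor, for every $n$ and every flip probability $\epsilon\le 1/2$. When $n\epsilon\ge1$, it exceeds the Landauer bound by a factor of order $\ln(1/\epsilon)$.

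**3)** The lower bound comes from a general inequality, for the same inputs, between the heat of a circuit and the number of inputs that influence its output. For $n\epsilon\geq 1$ it gives the same order for any bounded fan-in, even if the circuit errs 1% of the time.

**4)** For inputs made of independent, perfectly correlated blocks, we show that monotone circuit lower bounds imply lower bounds on the loss of small circuits. This gives an exponential trade-off between size and loss, with no unproved complexity assumption.

### B. Roadmap

Section II fixes the model, and Section III gives two lemmas about single gates. Section IV treats perfectly correlated inputs, Section V noisy copies, and Section VI the trade-off with size. Section VII discusses related work, and Section VIII open problems. The longer proofs are in the appendices.

## II. Background

### A. General notation

We write $S$ for Shannon entropy in nats and $h$ for the binary entropy function. We use
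$$\phi(t):=t\ln(4e/t)\ \ge\ h(t)+t\ln4 ,$$
which is increasing and concave on $[0,1]$, with $\phi(0)=0$. Constants in $O$, $\Omega$ and $\Theta$ are universal.

### B. Circuit theory

A **circuit** is a directed acyclic graph in which every node has a path to an output, and the outputs are the leaves. Each node $v$ carries one bit $X_v$. The roots are the inputs. Every other node $g$ is a **gate**, whose value is a fixed function of the values $X_{\mathrm{pa}(g)}$ of its parents. The **size** is the number of gates. A circuit has **fan-out** if some node has out-degree greater than 1.

We write $B_2$ for the set of all gates with at most two inputs, and $U_2$ for the same set without XOR and its negation. Thus $U_2$ contains AND, OR, NOT, NAND and NOR.

A **chain** is a coordinatewise increasing sequence in $\{0,1\}^n$. The **alternation number** $a(f)$ is the largest number of times that $f$ changes value along a chain. Parity has $a(f)=n$. Markov's theorem [4, 5] says that if $f$ is nonconstant and $f(0^n)=0$, then the least number of NOT gates in an AND/OR/NOT circuit for $f$ is $\lfloor\log_2a(f)\rfloor$.

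For nonconstant monotone $f$, let $\mathrm{mon}(f)$ be the least size of a circuit for $f$ made of two-input AND and OR gates. Tardos [6] constructed a polynomial-time computable family of monotone functions $f_m$ of $m$ bits with $\mathrm{mon}(f_m)\ge2^{m^\gamma}$, for a constant $\gamma>0$ and all large $m$.

### C. Thermodynamic costs of SR circuits

We use the serial-reinitialized (SR) implementation of [3], extended to fan-out as in Appendix C of that paper. Gates run one at a time. Each gate receives its own copies of its parents' values and resets those copies when it finishes. The minimal heat, in units of $k_BT$, is the **circuit Landauer cost**
$$\Lambda(C,p)=\sum_g\lambda_g,\qquad \lambda_g:=S(X_{\mathrm{pa}(g)})-S(X_g)=S(X_{\mathrm{pa}(g)}\mid X_g), \tag{1}$$
where $p$ is the input distribution. Wires contribute nothing to this sum. The value (1) is approached when every gate is run quasistatically and is tuned to the distribution it receives.

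The **Landauer cost** of the computation is $\mathcal L=S(X_{\rm IN})-S(X_{\rm OUT})$. The **circuit Landauer loss** is
$$\mathcal L^{\rm loss}=\Lambda-\mathcal L\ \ge 0. \tag{2}$$
For a fixed function and input distribution, minimizing the loss is the same as minimizing $\Lambda$. NOT gates cost nothing, and negating the inputs or the output of a gate does not change its cost.

### D. Correlated inputs

Let $Z$ be a fair bit, and let $E_1,\dots,E_n$ be bits that equal 1 with probability $\epsilon\le1/2$, all independent. We write $p_\epsilon$ for the distribution of
$$X_i=Z\oplus E_i,\qquad i=1,\dots,n .$$
The circuit does not receive $Z$. This is the Boltzmann distribution of $n$ spins coupled ferromagnetically to one hidden spin, with $\epsilon=1/(1+e^{2J})$ at coupling $J$. Its zero-temperature limit $p_0$ is uniform on $\{0^n,1^n\}$.

## III. Costs of individual gates

The first lemma controls the effect of perturbing the input distribution.

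**Lemma 1.** *Let $p=(1-\delta)q+\delta q'$. Then $\Lambda(C,p)\ge(1-\delta)\Lambda(C,q)$. If $C$ is a $B_2$ circuit of size $s$, then also $\Lambda(C,p)\le\Lambda(C,q)+s\,\phi(\delta)$.*

*Proof.* Let $Y$ indicate which component the input was drawn from. Then $\lambda_g(p)$ exceeds
$$S(X_{\mathrm{pa}(g)}\mid X_g,Y)=(1-\delta)\lambda_g(q)+\delta\lambda_g(q')$$
by an amount between $0$ and $h(\delta)$. Also $\lambda_g\ge0$, and $\lambda_g\le\ln4$ for a gate in $B_2$. ∎

The second lemma says that a cheap gate nearly determines its parents. For each gate $g$ and bit $b$, let $\psi_g(b)$ be a most probable state of the parents given $X_g=b$. Call $g$ **regular** on an input if $X_{\mathrm{pa}(g)}=\psi_g(X_g)$. Let $\eta_g$ be the probability that $g$ is not regular.

**Lemma 2.** *The following hold for a gate of any fan-in.*

*(a) $\lambda_g\ge\eta_g$. If both values of $X_g$ have probability at least $1/4$, then $\lambda_g\ge\eta_g\ln\frac1{4\eta_g}$.*

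*(b) Let $Z$ be a fair bit. Let $A$ be an event of probability greater than $1/2$ on which $g$ is regular and some fixed parent equals $Z\oplus\sigma$, for a constant $\sigma$. Then on $A$ we have $X_g=Z\oplus\sigma'$ for a constant $\sigma'$, and every parent of $g$ is a function of $Z$.*

*Proof.* (a) A distribution with largest probability $u$ has entropy at least $-\ln u\ge1-u$. Averaging over $X_g$ gives the first claim. Under the extra hypothesis, every irregular parent state has conditional probability at most $4\eta_g$. These states alone give the second claim.

(b) Both values of $Z$ occur on $A$, so the given parent takes both values there. On $A$ this parent is a function of the bit $X_g$, so that function is a bijection. The other parents are also functions of $X_g$ on $A$. ∎

## IV. Perfectly correlated inputs

Without fan-out, no amount of correlation makes parity cheap on symmetric inputs.

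**Proposition 1.** *Let $p$ be invariant under flipping all $n$ bits. Every $B_2$ circuit for parity without fan-out has $\Lambda\ge\lfloor n/2\rfloor\ln2$.*

*Proof.* The circuit is a tree. The inputs that feed a node $v$ affect the output only through the bit $X_v$, so $X_v$ is their parity or its negation. Suppose a gate joins two subtrees that each have an odd number of inputs. The global flip preserves its value and flips its parents, so it costs at least $\ln2$. Each such join lowers the number of odd subtrees by two, and other gates leave that number unchanged. Hence there are $\lfloor n/2\rfloor$ such joins. ∎

Now allow fan-out and take the distribution $p_0$. Call a node **active** if it takes different values on $0^n$ and $1^n$, and **silent** otherwise. Call a gate a **sink** if it is silent and has an active parent. By Eq. (1), a sink costs $\ln2$ and every other gate costs nothing:
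$$\Lambda(C,p_0)=(\text{number of sinks})\cdot\ln2. \tag{3}$$
The Landauer cost $\mathcal L$ is $0$ if the output is active and $\ln2$ if it is silent. These two cases correspond to $a(f)$ odd and $a(f)$ even.

**Theorem 1.** *Let $f:\{0,1\}^n\to\{0,1\}$ be nonconstant, and let the input distribution be $p_0$. Consider circuits that compute $f$ on every input.*

*(a) The minimal circuit Landauer cost over $U_2$ circuits is $\lfloor\log_2a(f)\rfloor\ln2$.*

*(b) The minimal Landauer loss over $B_2$ circuits is $0$ if $a(f)\le2$, and $\ln2$ otherwise. If $f$ has a $B_2$ circuit of size $s$, then it has one of size $O(s+n)$ with loss at most $\ln2$.*

The proof is in Appendix A.

When $f(0^n)=0$, part (a) says that the minimal heat in bits equals Markov's inversion complexity. The two quantities count different things. NOT gates are thermodynamically free, and a sink supplies both a new signal and its negation for one unit of cost.

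**Example 1.** Consider the parity of seven bits. By Proposition 1, every XOR tree costs at least $3\ln2$. Instead, sort the inputs with AND and OR gates, obtaining $V_1\ge\dots\ge V_7$. Then compute
$$d=V_1\wedge\neg V_4,\qquad W_j=V_j\wedge(V_{4+j}\vee d)\quad(j=1,2,3),\qquad d'=W_1\wedge\neg W_2 .$$
The parity is $W_1\wedge(W_3\vee d')$. Only $d$ and $d'$ are sinks, so the cost is $2\ln2$. Using XOR gates together with fan-out lowers it to $\ln2$.

Theorem 1 gives the price of being correct on improbable inputs, and it is stable when those inputs receive positive probability. By Lemma 1, for fixed $f$ and any $q'$, the minimal cost on $(1-\delta)p_0+\delta q'$ tends to the minimal cost on $p_0$ as $\delta\to0$.

## V. Noisy copies

### A. The minimal cost of parity

For fixed $\epsilon>0$ and large $n$, a typical input has many flipped bits, and the circuit has to account for all of them.

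**Theorem 2.** *Let $n\ge2$ and $0<\epsilon\le1/2$. Among circuits that compute parity on every input, the minimal circuit Landauer cost on $p_\epsilon$ is*
$$\Theta\Big(\kappa+n\epsilon\,\ln\frac1\epsilon\,\ln\min\Big\{n,\frac1\epsilon\Big\}\Big),$$
*where $\kappa=\ln n$ for $U_2$ circuits and $\kappa=1$ for $B_2$ circuits. The upper bound is attained with $O(n^2)$ gates.*

The proof is in Appendix C. For $n\epsilon\ge1$ we obtain the following comparison.

| Implementation | Minimal heat, in units of $k_BT$ |
|---|---|
| Unconstrained process | $\Theta(n\epsilon\ln(1/\epsilon))$ |
| Circuit with fan-out | $\Theta(n\epsilon\ln^2(1/\epsilon))$ |
| Circuit without fan-out | $\Theta(n)$ |

When $\epsilon$ is below a small constant, the last two rows also give the order of the Landauer loss. Fan-out then lowers the loss by a factor of order $1/(\epsilon\ln^2(1/\epsilon))$.

The circuit works on blocks of about $1/\epsilon$ inputs. It extracts the few flipped bits of each block by knockout tournaments, and passes the remaining bits to the circuit of Theorem 1. A flipped bit climbs about $\ln(1/\epsilon)$ levels of a tournament and costs about $\ln(1/\epsilon)$ at each level.

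### B. Influence and heat

The next theorem shows that no wiring diagram avoids these two logarithms. Write $P_0$ for probability conditioned on $Z=0$. Let $\mathrm{Inf}_i$ be the probability under $P_0$ that flipping input $i$ changes the output.

**Theorem 3.** *Let $C$ be a single-output circuit of fan-in at most $k$, of any size. Let $0<\epsilon<\theta\le1/64$, and let $N_\theta$ be the number of inputs with $\mathrm{Inf}_i>2\theta$. Then*
$$\Lambda(C,p_\epsilon)\ \ge\ \frac{N_\theta\,\epsilon-10\theta}{10k}\ \ln\frac\theta\epsilon\ \ln\frac1{4\theta}.$$

The proof is in Appendix B. Its idea is that a wire which differs from $Z$ with probability $t$ can relay the flips of only $O(t/\epsilon)$ inputs. To gather many flips onto one wire, the circuit must raise $t$ through all scales from $\epsilon$ to $\theta$, and it pays at each scale.

**Corollary 1.** *Let $1/n\le\epsilon\le1/2$. Every single-output circuit of fan-in at most $k$ that agrees with parity with probability at least $0.99$ under $p_\epsilon$ has $\Lambda=\Omega\big(k^{-1}n\epsilon\ln^2(1/\epsilon)\big)$.*

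The extra logarithm is therefore paid on typical inputs. It does not come from requiring correctness on rare ones.

## VI. Circuit size and Landauer loss

A circuit of AND and OR gates has no sinks, so monotone functions have zero loss on $p_0$. Such circuits can be very large. We now show that smaller circuits must pay, and that they cannot share the payment among independent blocks.

**Theorem 4.** *Let $f$ be a nonconstant monotone function of $m$ bits that has a $B_2$ circuit of size $s$. Let $F$ apply $f$ to each of $N$ disjoint blocks of $m$ inputs. Let the blocks be independent, each with distribution $p_0$. Among $B_2$ circuits that compute $F$ on every input:*

*(a) there is one of size at most $N(\mathrm{mon}(f)+m)$ with zero Landauer loss;*

*(b) there is one of size $O(N(s+m))$ with loss at most $N\ln2$;*

*(c) every one of size less than $\mathrm{mon}(f)$ has loss at least $N/8$.*

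The proof is in Appendix D. Taking Tardos's functions and $N=m^{r-1}$ gives the following.

**Corollary 2.** *For every integer $r\ge2$ there is a polynomial-time computable family of maps on $n=m^r$ bits with these properties, for large $m$, exact $B_2$ circuits, and the input distribution of Theorem 4. The minimal Landauer loss is zero. Every circuit of size less than $2^{n^{\gamma/r}}$ has loss at least $n^{1-1/r}/8$. Some circuit of polynomial size has loss at most $n^{1-1/r}\ln2$.*

For these maps, growing the circuit from polynomial to stretched-exponential size lowers the loss by at most a constant factor, although a still larger circuit removes it entirely.

## VII. Related work

The model, Eqs. (1) and (2), and the wiring problem are due to Wolpert and Kolchinsky [3]. Gershenfeld [7] had earlier observed that the global structure of a circuit affects its thermodynamics. Boyd, Mandal and Crutchfield [8] studied the dissipation caused by modular operation. Yadav, Yousef and Wolpert [9] and Yousef, Ansbacher and Wolpert [10] bound mismatch cost, which arises when a process is not tuned to its input distribution. Our lower bounds hold even when every gate is tuned.

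The closest recent work is by Condon, Doty, Kornerup, Soloveichik and Wolpert [11]. They determine the complexity of tuning the gates of a given circuit, and they give tight bounds for particular families such as AND trees and Batcher's sorting network. They also construct a sorting circuit with zero entropy production on exchangeable inputs. Their gates may have several output wires, so that construction lies outside the class studied here. Their tight bounds concern specified circuits, whereas our lower bounds range over all circuits in our class that compute a given function.

Frank [12] emphasized that a gate can be free when it is injective on the inputs it actually receives. The gates that are not sinks in Eq. (3) are of this kind. Demaine, Lynch, Mirano and Tyagi [13] sum a Landauer cost over gates, but their cost does not depend on the input distribution.

Several tools come from circuit complexity. The halving along chains in Appendix A follows the pattern of Markov's proof [4]. The representation of $f$ as a parity of $a(f)$ nested monotone functions is from Blais, Canonne, Oliveira, Servedio and Tan [5]. Double-rail circuits are standard, and replacing negated inputs by signals that are correct only on some inputs is the idea behind Berkowitz's pseudo-complements; see [14] for both. Exponential jumps in size when negations are removed are also known; see Kardeş [15] and the references there. Corollary 2 uses the lower bound of [6] as it stands. What is new in it is the reduction from Landauer loss and the direct-sum bound of Theorem 4(c).

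## VIII. Discussion and Future Work

For strongly correlated inputs, the smallest circuit for a function can be far from the coolest. In the cases treated here, the minimal heat is governed by alternation, influence and monotone complexity. We have counted only the cost that remains when gates are ideal. A fixed residual entropy production per gate would count against the larger circuits.

The restriction to one-bit wires is essential. With two-bit wires, a chain of gates can carry the pair $(X_i,\,X_1\oplus\dots\oplus X_i)$. Each step costs at most $S(X_i\mid X_{i+1})\le2h(\epsilon)$, so parity costs at most $2nh(\epsilon)+\ln2$. The extra logarithm in Corollary 1 is thus the price of one-bit wires, and no bounded fan-in removes it. In contrast, the proofs of Theorems 1 and 4 use fan-in two. For odd $n$, a tree of three-input XOR gates has no sinks.

We do not know the leading constant in Theorem 2, or whether stochastic gates can lower these costs. It would also be interesting to treat inputs from an Ising chain, where domain walls replace independent flips.

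## Appendix A: Proof of Theorem 1

### Preliminaries

We **normalize** a circuit by negating every node whose value on $0^n$ is 1, and adjusting the gates to match. This preserves the sinks and membership in $U_2$. So we may assume that every node vanishes on $0^n$, and in particular that $f(0^n)=0$. On $1^n$, active nodes then equal 1 and silent nodes equal 0.

A normalized active gate $\pi$ has at least one active parent, and falls under one of two cases.

1. All its parents are active. It maps all zeros to 0 and all ones to 1, so it is AND, OR, or a copy of a parent.
2. It has an active parent $u$ and a silent parent $w$. Then $\pi(u,0)=u$. Also $\pi(u,1)$ is nondecreasing in $u$, unless $\pi$ is XOR.

A silent gate that is not a sink has only silent parents. Since all inputs are active, every silent node is a function of the sinks among itself and its ancestors.

In the constructions we delete unused gates. An active signal $u$ can be replaced by the identical function $u\vee\bigwedge_ix_i$, using $n$ more gates and no sinks. So we can always give every input a path to the output.

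### Lower bound in part (a)

Let a $U_2$ circuit for $f$ have $K$ sinks, numbered in topological order. For $c\in\{0,1\}^j$, let $\Omega_c$ be the set of inputs on which the first $j$ sinks take the values $c$. Consider the nodes that precede sink $j+1$, or all nodes if $j=K$. On $\Omega_c$ the silent ones are constant. By cases 1 and 2 and induction, the active ones are nondecreasing on $\Omega_c$.

A **descent** of a chain is a pair of consecutive elements on which $f$ goes from 1 to 0. We claim that a chain in $\Omega_c$ has at most $2^{K-j}-1$ descents. For $j=K$ this holds because the output is nondecreasing.

Let $j<K$. The parents of sink $j+1$ are nondecreasing along the chain, so that sink changes value at most twice. Hence it takes one of its values on a contiguous, possibly empty, block of the chain, and the other value on the rest. By downward induction, the block and the rest, each viewed as a chain, have at most $2^{K-j-1}-1$ descents apiece.

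Reinserting the block adds at most one descent to this total. Indeed, if both junctions are descents, then $f$ is 1 just before the block and 0 just after it. The rest then had a descent at that position, which the insertion removes. This proves the claim.

Some chain starting at $0^n$ has $a(f)$ changes, and hence $\lfloor a(f)/2\rfloor$ descents. The case $j=0$ gives $a(f)\le2^{K+1}-1$, that is, $K\ge\lfloor\log_2a(f)\rfloor$.

### Upper bound in part (a)

Write $a=a(f)$ and $K=\lfloor\log_2a\rfloor$. Let $\ell(x)$ be the largest number of changes of $f$ along a chain from $0^n$ to $x$. Then $\ell$ is nondecreasing, $\ell(0^n)=0$, $\ell(1^n)=a$, and $f\equiv\ell\pmod2$.

For $1\le j\le a$, let $V_j$ be the indicator of $\ell\ge j$. These functions satisfy $V_1\ge\dots\ge V_a$, and their parity is $f$. They are monotone and nonconstant, so they can be computed with AND and OR gates, all of which are active.

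Put $\sigma=1$ if $a$ is even and $\sigma=0$ if $a$ is odd. Append pairs of copies of $V_a$ until the list has length $2^{K+1}-1-\sigma$.

Suppose we have a nonincreasing list of active signals $V_j$ of length $2b-1-\sigma$, with $b$ even. Define
$$d=V_1\wedge\neg V_b,\qquad W_j=V_{j+\sigma}\wedge(V_{b+j}\vee d),\quad 1\le j\le b-1-\sigma .$$
The gate $d$ is a sink, and the other new gates are active.

- If $d=0$, then $V_1=\dots=V_b$, so these terms cancel in the parity. Also $W_j=V_{b+j}$.
- If $d=1$, then $V_1=1$ and $V_j=0$ for $j\ge b$. Also $W_j=V_{j+\sigma}$.

In both cases the list $W$ is nonincreasing, and
$$\bigoplus_jV_j=\sigma d\oplus\bigoplus_jW_j .$$

Apply this step with $b=2^K,2^{K-1},\dots,2$. If $\sigma=0$, one signal remains, and it equals $f$. If $\sigma=1$, none remains, and $f$ is the parity of the $K$ sinks. That parity is computed by $U_2$ gates with only silent parents. In either case there are $K$ sinks.

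For parity, $(V_j)$ is the sorted input, so this circuit can be built with $O(n^2)$ gates.

### Part (b)

Take a circuit of size $s$ for $f$, and compute both the value and the negation of each of its nodes. This gives an AND/OR circuit $G(x,y)$ of size $O(s)$, without constants, such that $f(x)=G(x,\neg x)$. Set
$$d=\Big(\bigvee_ix_i\Big)\wedge\neg\Big(\bigwedge_ix_i\Big),\qquad y_i=x_i\oplus d .$$

For $x\notin\{0^n,1^n\}$ we have $d=1$, and so $G(x,y)=f(x)$. On $0^n$ and $1^n$, every $y_i$ and every gate of $G$ equals the common input bit, so these nodes are active.

If $f(1^n)=1$, output $G$, which uses at most one sink. Otherwise output $G\wedge d$, which uses two sinks while $\mathcal L=\ln2$. In both cases the loss is at most $\ln2$. If $a(f)\le2$, part (a) gives zero loss.

Conversely, by Eq. (3) the loss is a multiple of $\ln2$. Suppose it is zero. Before the first sink, silent nodes vanish identically, so active nodes are nondecreasing even if XOR gates are present. If the output is active, there are no sinks, and $a(f)=1$. If the output is silent, there is one sink, and the output is a function of it. That sink changes at most twice along any chain, so $a(f)\le2$. ∎

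## Appendix B: Proof of Theorem 3

### Preliminaries

Fix a topological order with the inputs first. For each node $v$, let its **nominal value** $v^*$ be a most probable value of $X_v$ under $P_0$.

For each input $i$ we define a set of nodes $D_i$ recursively. It contains $i$ and no other input. It contains a gate if the value of that gate's function on the nominal values of its parents changes when the parents in $D_i$ are flipped.

Let $g_1,\dots,g_T$ be the gates with a parent in $D_i$, in topological order. Every gate of $D_i$ is on this list. For $0\le j\le T$ put
$$t_j=\epsilon+\eta_{g_1}+\dots+\eta_{g_j},\qquad A_j=\{E_i=0\text{ and }g_1,\dots,g_j\text{ are regular}\}.$$
These objects depend on $i$. The union bound gives $P(A_j)\ge1-t_j$, and hence $P_0(A_j)\ge1-2t_j$.

### Step 1: Following one flip

Suppose $t_j<1/4$. Each $g_l$ has a parent among $i,g_1,\dots,g_{l-1}$. By Lemma 2(b) and induction, on $A_j$ each of $g_1,\dots,g_j$ equals $Z$ up to a fixed negation, and all their parents are functions of $Z$. Since $P_0(A_j)>1/2$, these nodes and the input $i$ take their nominal values on $A_j\cap\{Z=0\}$.

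Take an input in $A_j\cap\{Z=0\}$ and change $x_i$ from 0 to 1. Among the nodes that precede $g_{j+1}$, or among all nodes if $j=T$, exactly those in $D_i$ change. This follows by induction along the order. A gate with no parent in $D_i$ sees no change. Any other gate in this range is one of $g_1,\dots,g_j$, so its parents start at their nominal values, and exactly those in $D_i$ flip.

Say that a node $v$ **carries $i$ at level $t_j$** if $t_j\le\theta$ and $v\in D_i\cap\{i,g_1,\dots,g_j\}$. In that case
$$P_0(X_v\ne v^*)\le2t_j,\qquad P_0(X_v\ne v^*\mid X_i=1)\ge P_0(A_j\mid X_i=0)\ge\tfrac12 . \tag{B1}$$
The second bound uses the independence of the inputs under $P_0$.

### Step 2: The capacity of a node

Suppose $v$ carries each input $i$ of a nonempty set $I$, at some level $t(i)$. We claim that
$$|I|\,\epsilon\le10\min_{i\in I}t(i). \tag{B2}$$

Let $\mu=|I|\epsilon$, $\beta=P_0(X_v\ne v^*)$ and $Y=\sum_{i\in I}X_i$. By Eq. (B1), $\beta\le2\min_it(i)\le1/32$, and $\mathbb E_0[Y\,\mathbf 1\{X_v\ne v^*\}]\ge\mu/2$. Independence gives $\mathbb E_0[Y^2]\le\mu(1+\mu)$. By the Cauchy–Schwarz inequality, $\mu\le4\beta(1+\mu)$. Since $4\beta\le1/8$, we get $\mu\le5\beta$, which proves Eq. (B2).

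Call the gate $g=g_j$ **early for $i$** if $t_{j-1}\le\theta$, and write $t(i,g)=t_{j-1}$. Some parent of $g$ then carries $i$ at level $t(i,g)$. Group the inputs $i$ according to this parent, and apply Eq. (B2) to each of the at most $k$ groups. This gives
$$\sum_{i:\ g\text{ early for }i}\frac{\epsilon}{t(i,g)}\le10k . \tag{B3}$$

### Step 3: The cost of an early gate

Put $\bar\eta_g=\min\{\eta_g,\theta\}$. If $g$ is early for some input, then
$$\lambda_g\ge\bar\eta_g\ln\frac1{4\theta}. \tag{B4}$$

To see this, note that $u\ln\frac1{4u}$ is increasing on $[0,1/16]$. If $\eta_g\le1/16$, then $t_j\le\theta+1/16<1/4$. By Step 1, both values of $X_g$ have probability at least $1/4$, so Lemma 2(a) gives
$$\lambda_g\ge\eta_g\ln\frac1{4\eta_g}\ge\bar\eta_g\ln\frac1{4\bar\eta_g}\ge\bar\eta_g\ln\frac1{4\theta}.$$
If $\eta_g>1/16$, then $\lambda_g\ge\eta_g>\frac1{64}\ln16\ge\theta\ln\frac1{4\theta}$.

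### Step 4: Summing over scales

Say that $i$ **escapes** if $t_T>\theta$. Let $J$ be the first index with $t_J>\theta$. Then $g_1,\dots,g_J$ are early for $i$. Moreover $\bar\eta_{g_j}=\eta_{g_j}$ for $j<J$, and $t_{J-1}+\bar\eta_{g_J}\ge\theta$. Therefore
$$\sum_{j=1}^J\frac{\bar\eta_{g_j}}{t_{j-1}}\ \ge\ \sum_{j=1}^J\ln\Big(1+\frac{\bar\eta_{g_j}}{t_{j-1}}\Big)\ \ge\ \ln\frac\theta\epsilon .$$

Multiply by $\epsilon$, sum over the $N_{\rm esc}$ escaping inputs, and use Eqs. (B3) and (B4):
$$N_{\rm esc}\,\epsilon\ln\frac\theta\epsilon\ \le\ 10k\sum_{g\text{ early for some }i}\bar\eta_g\ \le\ \frac{10k\,\Lambda}{\ln(1/(4\theta))} . \tag{B5}$$

Finally, suppose $i$ does not escape, and apply Step 1 with $j=T$. If the output is not in $D_i$, then $\mathrm{Inf}_i\le1-P_0(A_T\mid X_i=0)\le2\theta$. If the output is in $D_i$, then it carries $i$. By Eq. (B2), this happens for at most $10\theta/\epsilon$ inputs. Hence $N_{\rm esc}\ge N_\theta-10\theta/\epsilon$, and Eq. (B5) gives the theorem. ∎

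## Appendix C: Proof of Theorem 2 and Corollary 1

### Upper bound for one block

Consider $m\ge2$ inputs with $m\epsilon\le1$. We compute their parity with $O(m^2)$ gates at cost
$$O\big(\kappa_m+m\epsilon\ln m\,\ln(1/\epsilon)\big), \tag{C1}$$
where $\kappa_m=\ln m$ for $U_2$ and $\kappa_m=1$ for $B_2$. An XOR can be built from three $U_2$ gates, so it costs $O(1)$ in either basis.

Let $R=\lceil4\log_2m\rceil$. If $m<2R+2$, then $m$ is bounded and an XOR tree suffices. Assume that $m\ge2R+2$.

A **comparator** is the pair of gates $(u\vee w,\ u\wedge w)$, and it permutes its two input bits. When $u=w$, either output determines both inputs. So each of its two gates costs at most $\phi(P(u\ne w))$.

Run $R$ rounds. In each round, a balanced knockout tournament of comparators finds the maximum of the current signals and sets it aside. A second tournament does the same for the minimum of the rest. The other signals pass to the next round.

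Call a bit a **defect** if it differs from $Z$. Let $\nu$ be the initial number of defects, which is binomial and independent of $Z$. Each round removes a defect if any remain. So at most $(\nu-j+1)^+\le\binom\nu j$ defects enter round $j$, and
$$\mathbb E\binom\nu j=\binom mj\epsilon^j\le\frac{(m\epsilon)^j}{j!}\le m\epsilon\,2^{1-j}.$$

A comparator with unequal inputs receives a defect, and each defect meets at most $2\lceil\log_2m\rceil$ comparators in a round. The expected number of such comparators in round $j$ is therefore at most $2my_j$, where
$$y_j=\lceil\log_2m\rceil\,\epsilon\,2^{1-j}\le1 .$$
A round has fewer than $2m$ comparators. Since $\phi$ is concave and increasing, the total cost of the rounds is at most
$$\sum_{j\ge1}4m\,\phi(y_j)\le4m\sum_{j\ge1}y_j\Big(\ln\frac{4e}\epsilon+j\ln2\Big)=O\big(m\epsilon\ln m\,\ln(1/\epsilon)\big).$$

The $m-2R$ remaining signals all equal $Z$ unless $\nu>R$. That event is independent of $Z$ and has probability at most $1/(R+1)!\le m^{-4}$. Compute their parity with the circuit of Theorem 1, which has $O(m^2)$ gates. By Lemma 1, this costs $O(\kappa_m)+O(m^2)\,\phi(m^{-4})=O(\kappa_m)$.

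It remains to compute the parity of the $2R$ extracted signals. In $U_2$, a chain of XORs costs $O(R)=O(\ln m)$. In $B_2$, use the circuit of Theorem 1(b), which has $O(R)$ gates. The extracted signals all equal $Z$ unless $\nu\ge1$, which has probability at most $m\epsilon$. By Lemma 1 the cost is $O(1+R\,\phi(m\epsilon))$, which is within Eq. (C1). One more XOR combines the two parities.

### Upper bound for all $n$

If $n\epsilon\le1$, use a single block. Otherwise, split the inputs into $O(n\epsilon)$ blocks of size at most $\lfloor1/\epsilon\rfloor$. By Eq. (C1), each costs $O(\ln^2(1/\epsilon))$. Combining the block parities costs $O(1)$ per block.

### Lower bounds

We first record two elementary bounds. Since $S(X_{\rm IN})\ge S(X_{\rm IN}\mid Z)=nh(\epsilon)$, Eq. (2) gives $\Lambda\ge nh(\epsilon)-\ln2$ for every single-output circuit.

- If $n\epsilon\ge1$, then $nh(\epsilon)\ge2n\epsilon\ln2\ge2\ln2$, so $\Lambda\ge nh(\epsilon)/2$.
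- If $n\epsilon<1$, no input is flipped with probability $(1-\epsilon)^n\ge1/4$. For an exact parity circuit, Lemma 1 and Theorem 1 give $\Lambda=\Omega(\kappa)$ and $\Lambda\ge\frac14\ln2$. Hence $\Lambda\ge nh(\epsilon)/5$.

In both cases,
$$\Lambda\ge\tfrac15\,n\epsilon\ln(1/\epsilon). \tag{C2}$$
For $n\epsilon\ge1$ the term $\kappa$ needs no separate proof. The function $\epsilon\ln^2(1/\epsilon)$ is minimized on $[1/n,1/2]$ at an endpoint, so $n\epsilon\ln^2(1/\epsilon)=\Omega(\ln n)$.

Now put $m=\min\{n,1/\epsilon\}$ and $M=\min\{n,\epsilon^{-1/2}\}\ge\sqrt m$. If $M<64^2$, then $\ln m$ is bounded, and Eq. (C2) suffices. Otherwise take $\theta=\epsilon M/64$. Then $\epsilon<\theta\le1/64$, and
$$10\theta\le\frac{n\epsilon}4,\qquad\ln\frac\theta\epsilon\ge\frac14\ln m,\qquad\ln\frac1{4\theta}\ge\frac12\ln\frac1\epsilon .$$
Whenever $N_\theta\ge n/2$, Theorem 3 therefore gives
$$\Lambda\ge\frac{n\epsilon\,\ln(1/\epsilon)\,\ln m}{320\,k}. \tag{C3}$$
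For exact parity $N_\theta=n$. This completes the proof of Theorem 2.

For Corollary 1 it remains to check that $N_\theta\ge n/2$. Let $B$ be the set of inputs on which the circuit errs, so that $P_0(B)\le1/50$. If the circuit is correct on two inputs that differ only in bit $i$, then its outputs on them differ. Hence
$$\mathrm{Inf}_i\ge1-P_0(B\mid X_i=0)-P_0(B\mid X_i=1).$$
The first conditional probability is at most $1/25$. For the second, let $Y=\sum_iX_i$. By the Cauchy–Schwarz inequality and $n\epsilon\ge1$,
$$\frac1n\sum_iP_0(B\mid X_i=1)=\frac{\mathbb E_0[Y\mathbf 1_B]}{n\epsilon}\le\sqrt{\frac1{50}\Big(1+\frac1{n\epsilon}\Big)}\le\frac15 .$$
The average influence is thus at least $0.76$. So at least half of the inputs have $\mathrm{Inf}_i>1/32\ge2\theta$, and Eq. (C3) applies. ∎

## Appendix D: Proof of Theorem 4

Let $Z_j$ be the common value of block $j$. On the support of the input distribution, the output is $(Z_1,\dots,Z_N)$. Hence $\mathcal L=0$, and the loss equals $\Lambda$.

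For part (a), use a smallest AND/OR circuit on each block, with at most $m$ extra gates to absorb unused inputs as in Appendix A. For part (b), use the circuit of Theorem 1(b) on each block.

For part (c), suppose that $\Lambda<N/8$. We construct an AND/OR circuit for $f$ that is no larger than the given circuit.

Call a node **aligned with $j$** if it agrees with $Z_j$, or with $\neg Z_j$, with probability greater than $3/4$. No node is aligned with two blocks $j\ne j'$, because $Z_j\oplus Z_{j'}$ is a fair bit. Let $\mu_j$ be the sum of $\eta_g$ over the gates that have a parent aligned with $j$. A gate has at most two parents, so Lemma 2(a) gives
$$\sum_j\mu_j\le2\sum_g\eta_g\le2\Lambda<N/4 .$$
Fix $j$ with $\mu_j<1/4$. Let $A$ be the event that all gates counted in $\mu_j$ are regular. Then $P(A)>3/4$.

We claim that every input of block $j$, and every descendant of such an input, equals $Z_j$ on $A$ up to a fixed negation. This is true of the inputs. If it is true of a node, that node is aligned with $j$, so each of its children is regular on $A$. Lemma 2(b) then shows that it is true of each child. This proves the claim.

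The event $A$ contains more than half of the values of $(Z_1,\dots,Z_N)$. So it contains two values that differ only in $Z_j$. Fix the other blocks accordingly, and let block $j$ range over all of $\{0,1\}^m$.

Gates that are not descendants of block $j$ become constants. By the claim, every descendant takes different values on $0^m$ and $1^m$. Substitute the constants and normalize as in Appendix A. Every remaining gate is active and has only active parents, so it is AND, OR, or a copy. The $j$th output is a descendant of block $j$, and normalization leaves it unchanged because $f(0^m)=0$.

After removing the copies, we have an AND/OR circuit for $f$. The original circuit therefore has size at least $\mathrm{mon}(f)$. ∎
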